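# Provable Reinforcement Learning with a Reversible Long-Term Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** If the latent state of a POMDP can be decoded from the last $m$ steps, learning costs about $A^m$ episodes, where $A$ is the number of actions. This suggests that a memory lasting the whole horizon $H$ must cost $A^H$. We show that the exponential cost arises only when the memory can also be erased. We add to the $m$-step window a register that is updated by unknown permutations from a group $\Gamma$. For every fixed group, the resulting POMDPs can be learned from polynomially many episodes, even with rich observations. The degree of the polynomial is governed by the Davenport constant $D$ of the group. With $S$ latent states and a register of size at most $S$, our upper and lower bounds for long horizons both have the form $(HSA^m)^{\Theta(D)}/\epsilon^2$, up to logarithms and the complexity of the function class. The optimal exponent of $A$ is exactly $mD$. We then classify all finite semigroups of memory updates. Polynomially many episodes suffice if all idempotents have the same rank, and $\Omega(A^{H-1})$ episodes are needed otherwise.

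## 1 Introduction

An agent that cannot observe the state of its environment must infer it from the past. Efroni, Jin, Krishnamurthy and Miryoosefi (2022) showed that this is statistically affordable when the relevant past is short. In their *$m$-step decodable* POMDPs, the last $m$ observations and actions determine the latent state, and the sample complexity scales with $A^m$. When decoding needs the whole history, their upper and lower bounds both become exponential in the horizon.

Many simple tasks need the whole history. Consider a robot in a building where a pressure plate toggles the lock of a distant door. Two camera frames give the robot's position and velocity. The state of the door, however, is the parity of the number of times the robot has crossed the plate, and the robot does not know which floor tile is the plate. No short window determines this bit. The same is true of a heading tracked by counting turns, or of the ball in a shell game.

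In these examples every update of the long-term memory is invertible. The standard hard instance, the combination lock, behaves differently: one wrong action sends the good state and the bad state to the same place. This leads to our question: *is long-term memory hard to learn because it is long, or because it can be erased?*

**Our contributions.** We study POMDPs whose state is determined by the last $m$ steps together with a register. At each step, the window selects an unknown update of the register from a semigroup $\Gamma$. Updates may depend on time and on rich observations. A one-point register gives the model of Efroni et al.

- When $\Gamma$ is a group, we give an algorithm whose sample complexity is polynomial in $H$ and has no explicit dependence on the number of observations (Theorem 4.1). It uses the function approximation assumptions of Efroni et al., which hold automatically in the tabular case.
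- We prove a lower bound of order $A^{mD}(HS/24D)^{D-1}/\epsilon^2$ for every group (Proposition 3.2). It matches the exponent of $A$ exactly. For $D\ge2$, it matches the exponents of $H$ and $S$ up to absolute constant factors.
- We determine which finite semigroups permit polynomial sample complexity (Theorem 4.3). Each of them can be simulated by a longer window and a reversible register.

The main tool is a *splicing lemma*. It shows that policies which travel between latent states can be recombined, a few at a time, to explore every reversible register at once.

### 1.1 Related Work

Decodable POMDPs have been absorbed into general frameworks for predictive state representations (Uehara et al., 2022; Zhan et al., 2022; Liu et al., 2023; Chen et al., 2023). The resulting bounds grow with the number of prescribed action sequences needed to expose the state. If the door in our example lies at the end of an unknown maze, that number is exponential. Guarantees for regular decision processes allow arbitrary finite memories, but depend on distinguishability and on reachability or coverage parameters (Ronca and De Giacomo, 2021; Deb et al., 2024). We know of no earlier bound for our model that is subexponential in $H$, even for a one-bit register.

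The closest algorithm is that of Kwon et al. (2024) for latent MDPs, where a random hidden context stays constant throughout the episode. We borrow two ideas from them: exploring with concatenated segments of earlier policies, and measuring progress by the doubling of unobserved visitation probabilities. Our hidden variable changes at every step, so we need a different reason why few segments suffice. Our confidence sets are those of GOLF (Jin et al., 2021).

Invertibility is known to help in deterministic problems. Rivest and Schapire (1994) learn permutation automata, and Gavaldà et al. (2006) study query learning of programs over monoids. Braverman et al. (2014) show that inputs of small Hamming weight form a hitting set for regular branching programs; Lemma 3.1 is a version of this fact with windows. The algebraic step in Theorem 4.3 is a concrete form of the classical decomposition of local groups into a group and a finite window (see Straubing, 1985).

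Our results are statistical. Learning parity with noise embeds into the model with a one-bit register, as in Kearns et al. (1994), so we do not expect a polynomial-time algorithm. Allchin (2026) reports that group-structured hidden states are also difficult for deep RL agents.

## 2 Preliminaries

**Notation.** We write $[n]=\{1,\dots,n\}$ and $[i,j)=\{i,\dots,j-1\}$. Constants hidden in $O(\cdot)$ are absolute, and $\log$ has base two.

**POMDPs.** There are $S$ latent states, $A\ge2$ actions, a countable observation space $\mathcal O$ and a horizon $H\ge2$. An episode starts at $s_1\sim\mu$. At step $h$ the agent sees $o_h\sim\mathbb O_h(\cdot\mid s_h)$, receives $r_h(o_h)\in[0,1]$ and plays $a_h$. The state then moves to $s_{h+1}\sim\mathbb P_h(\cdot\mid s_h,a_h)$. The total reward is at most one. A trajectory is *reachable* if it has positive probability under uniformly random actions.

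Let $\tau_h=(o_1,a_1,\dots,o_h)$ be the history, and let $z_h$ be its suffix starting at $o_{\max\{1,h-m+1\}}$. Thus $(z_h,a_h)$ records the last $m$ steps.

**Decodability with a register.** Let $\mathcal X$ be a set of size $k$. Let $\Gamma$ be a nonempty set of maps $\mathcal X\to\mathcal X$ that is closed under composition.

**Definition 2.1 (Register).** A *register* consists of a point $x_1\in\mathcal X$ and functions $\sigma_h$ with values in $\Gamma$. Along any sequence of observations and actions, it evolves by
$$x_{h+1}=\sigma_h(z_h,a_h)\,x_h .$$
It is *reversible* if $\Gamma$ is a group of permutations.

**Assumption 2.2 ($(m,\Gamma)$-decodability).** There are an unknown register and unknown maps $\phi_h$ such that $s_h=\phi_h(z_h,x_h)$ on every reachable trajectory.

The learner knows $m$, $\Gamma$ and $S$. The robot of the introduction has $m=2$ and $\Gamma=\mathbb Z_2$. Except in Section 4.1 and its proof, $\Gamma$ is a group of permutations.

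**Definition 2.3 (Davenport constant).** $D=D(\Gamma)$ is the least positive integer with the following property. For all $x\in\mathcal X$ and $g_1,\dots,g_D\in\Gamma$, there are indices $i_1<\dots<i_r$, with $r\ge1$, such that $g_{i_r}\cdots g_{i_1}x=x$.

We always have $D\le k$. Indeed, two of the $k+1$ points $g_k\cdots g_{t+1}x$, for $0\le t\le k$, coincide. Cancelling the common factors leaves a nonempty product that fixes $x$.

For an abelian group acting on itself, $D$ is the classical Davenport constant. The trivial group has $D=1$, and a counter modulo $k$ has $D=k$. A bank of $n$ switches, $\Gamma=\mathbb Z_2^n$, has $k=2^n$ but only $D=n+1$.

**Learning objective.** Let $V^\pi$ be the expected total reward of $\pi$, and let $V^\star$ be its maximum over all history-dependent policies. A policy is *$\epsilon$-optimal* if $V^\pi\ge V^\star-\epsilon$.

### 2.1 Function approximation

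On reachable histories, define
$$(\mathcal T_hg)(\tau_h,a)=\mathbb E\big[r_{h+1}(o_{h+1})+\max_{a'}g(\tau_{h+1},a')\mid\tau_h,\ a_h=a\big].$$
The optimal action values satisfy $Q^\star_H=0$ and $Q^\star_h=\mathcal T_hQ^\star_{h+1}$.

The learner is given a class $\mathcal F$. Each $f\in\mathcal F$ has its own register $x^f$ and values $f_h(z_h,x_h^f,a)\in[0,1]$, with $f_H=0$. We also regard $f_h$ as a function of $(\tau_h,a)$. The greedy policy of $f$, with a fixed rule for ties, is $\pi_f$. The learner is also given classes $\mathcal G_h\supseteq\{f_h:f\in\mathcal F\}$ of $[0,2]$-valued functions of $(\tau_h,a)$.

**Assumption 2.4 (Realizability and generalized completeness).** On reachable histories, $Q^\star$ agrees with some $f^\star\in\mathcal F$, and every $\mathcal T_hf_{h+1}$ with $f\in\mathcal F$ agrees with a member of $\mathcal G_h$.

We write $\mathcal N(\rho)$ for the largest $\rho$-covering number of the classes $\mathcal G_h$ in the supremum norm.

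A finite class $\Theta$ of $(m,\Gamma)$-decodable models that contains the truth gives Assumption 2.4 with $\mathcal N(\rho)\le2|\Theta|^2$. Take $\mathcal F$ to be their optimal value functions, and include in $\mathcal G_h$ the backups of these functions under every model.

## 3 Warmup: Combination Locks

In a combination lock, every deviation from the password destroys the outcome. A reversible register can enforce this for only a few well-separated deviations.

Fix a register and a sequence of $h$ observation–action pairs. An *edit* replaces the pairs on an interval within $[h-m]$ by other pairs. Edits are *separated* if their intervals are disjoint, with at least $m-1$ steps between consecutive intervals.

**Lemma 3.1 (Cancelling edits).** Among any $D$ separated edits, there is a nonempty subset whose joint application leaves $x_h$ unchanged.

To see its use, let $m=1$ and suppose there are no observations. If an action sequence differs from a default sequence in at least $D$ places, we can restore some of them without changing the final register value. Hence about $(HA)^{D-1}$ sequences reach every reachable value of every register.

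In the other direction, $D-1$ short locks can be chained so that their failures never cancel.

**Proposition 3.2 (Lower bound).** Let $\Gamma$ be any permutation group, and let $S\ge6$, $H\ge2D(m+\log S)$ and $\epsilon\le1/16$. There is a known family of at most $(HSA^m)^D$ POMDPs, each $(m,\Gamma)$-decodable with at most $S$ states and $S$ observations, for which finding an $\epsilon$-optimal policy with probability $3/4$ requires
$$\frac{A^{mD}}{512\,\epsilon^2}\Big(\frac{HS}{24D}\Big)^{D-1}$$
episodes in the worst case.

All proofs are in the appendices. The argument with a default sequence does not extend directly to general POMDPs. Changing one action changes the later observations, which in turn drive the register. We need edits that return to the same latent state, although that state is never observed.

## 4 Main Results

Our algorithm keeps a library of earlier greedy policies. It explores by cutting an episode into a few pieces and starting afresh in each piece.

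**Patterns.** Fix a block length $b\in\{1,m\}$, and put
$$\kappa=\lceil(m-1)/b\rceil,\qquad p=(\kappa+2)(D-1)+1.$$
For a target step $h$, cut the steps $1,\dots,h-m$ into blocks of length $b$, of which the first may be shorter. There are no blocks if $h\le m$.

A *pattern* groups the blocks into consecutive *pieces*, each labelled *detour* or *kept*. A kept piece must be a single block. The first piece is always a detour, and it is the only piece allowed to be empty. Let $\mathcal P_h$ be the set of patterns with at most $p$ pieces, of which at most $(\kappa+1)(D-1)$ are kept.

The *kept steps* of a pattern are the steps in its kept pieces, together with the last $\min\{m,h\}$ steps of $[h]$.

**Restarts.** A *restart policy* $\nu_i$ begins at step $i$. It uses only private randomness and what it sees from step $i$ onward. For $w$ a sequence of $i-1$ observation–action pairs, let $\pi[w]$ be the policy that begins at step $i$ and acts as $\pi$ would if the past had been $w$.

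We use two variants. Both begin by drawing $\pi$ uniformly from the library.

- **(a) Guess the memory**, with $b=m$. If $i=1$, run $\pi$. Otherwise play $m-1$ uniform actions, set the register of $\pi$ to a uniform value, and follow $\pi$ from step $i+m-1$.
- **(b) Borrow a memory**, with $b=1$. Run a separate episode of $\pi$ beforehand, let $w$ be its first $i-1$ steps, and follow $\pi[w]$.

For a pattern $P$, the policy $\nu_P$ plays uniform actions at the kept steps. On each detour $[i,j)$ it runs an independent copy of $\nu_i$.

> **Algorithm 1: Splice-GOLF**
>
> Start the library with the greedy policy $\pi^0$ of any member of $\mathcal F$. For $t=1,\dots,K$:
>
> 1. For each $h<H$, collect a fresh set $\mathcal D_h$ of $n$ samples $(\tau_h,a_h,r_{h+1},o_{h+1})$. For each sample, draw $P$ uniformly from $\mathcal P_h$ and run $\nu_P$.
> 2. Let $L_h(g,f)$ be the average over $\mathcal D_h$ of $\big(g(\tau_h,a_h)-r_{h+1}-\max_af_{h+1}(\tau_{h+1},a)\big)^2$. Set
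> $$\mathcal B^t=\Big\{f\in\mathcal F:\ L_h(f_h,f)\le\inf_{g\in\mathcal G_h}L_h(g,f)+\alpha\ \text{ for all }h<H\Big\}.$$
> 3. Choose $f^t\in\mathcal B^t$ to maximize the average of $\max_af_1(o_1,a)$ over $\mathcal D_1$. Add $\pi^t=\pi_{f^t}$ to the library.
>
> Estimate each $V^{\pi^t}$ to accuracy $\epsilon/4$ from fresh episodes, and output the policy with the best estimate.

**Theorem 4.1.** Let $\Gamma$ be a permutation group on $k$ points with Davenport constant $D$, and let $\epsilon,\delta\in(0,1/2]$. Under Assumptions 2.2 and 2.4, Algorithm 1 with the parameters of Appendix B.3 returns an $\epsilon$-optimal policy with probability at least $1-\delta$. The number of episodes is at most
$$\text{(a)}\quad A^{m(3D-2)}\,\big(HSk\log(1/\epsilon)\big)^{O(D)}\,\frac{\iota}{\epsilon^2},\qquad\qquad\text{(b)}\quad A^{mD}\,(HS/\epsilon)^{O(mD)}\,\iota$$
in the respective variants. Here $\iota=\log(\mathcal N(\rho)/\delta)$, where $1/\rho$ is at most the factor multiplying $\iota$. For $m=1$, the power of $A$ in (a) improves to $A^D$.

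For $D=1$, bound (a) recovers the $A^m/\epsilon^2$ dependence of Efroni et al., with a larger polynomial in $H$ and $S$.

For $D\ge2$, $k\le S$ and $HS\ge(24D)^2$, bound (a) and Proposition 3.2 both have the form $(HSA^m)^{\Theta(D)}/\epsilon^2$, up to $\iota$ and powers of $\log(1/\epsilon)$. On the family in Proposition 3.2, $\iota$ is logarithmic in $A$. Bound (b) therefore shows that the optimal exponent of $A$ is $mD$.

In the tabular case, the learner can build the function classes itself.

**Corollary 4.2 (Tabular setting).** If $\mathcal O$ is finite, then Assumption 2.2 alone suffices to learn an $\epsilon$-optimal policy, with probability $1-\delta$, from
$$\big(HSkA^m\log(1/\epsilon)\big)^{O(D)}\,|\mathcal O|\log(|\mathcal O|/\delta)/\epsilon^2$$
episodes.

### 4.1 General Semigroups of Updates

Now let $\Gamma$ be any semigroup of maps on $\mathcal X$. This covers every POMDP whose state is determined by the history. For such a POMDP, Efroni et al. (2022, Appendix C) show that $s_h$ is a function of $(s_{h-1},a_{h-1},o_h)$, so one can take $x_h=(s_{h-1},a_{h-1})$.

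The *rank* of a map is the size of its image. A map $e$ is *idempotent* if $e\circ e=e$.

**Theorem 4.3 (Dichotomy).** Fix $m\ge1$ and a semigroup $\Gamma$ of maps on a finite set.

1. Suppose all idempotents of $\Gamma$ have the same rank $r$. Then every $(m,\Gamma)$-decodable POMDP is $(m+|\Gamma|+1,\mathrm{Sym}(r))$-decodable. In particular, the tabular ones can be learned from
$$\big(HSA^{m+|\Gamma|}\,r\log(1/\epsilon)\big)^{O(r)}\,|\mathcal O|\log(|\mathcal O|/\delta)/\epsilon^2$$
episodes.
2. Otherwise, for $\epsilon\le1/16$ and $\delta\le1/4$, learning requires $A^{H-1}/(512\epsilon^2)$ episodes, even with two states and two observations.

The case $r=1$ is short-term memory. If $\Gamma$ contains the identity map, the theorem says that polynomially many episodes suffice if and only if every update is invertible.

## 5 Challenges and Proof Overview

### 5.1 Challenges: One Burst of Random Actions Is Not Enough

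The $m$-GOLF algorithm of Efroni et al. collects data for step $h$ by following its optimistic policy through step $h-m$ and then acting uniformly. It retains the functions whose cumulative squared loss is within $\beta\ge1$ of the best fit. It can be run unchanged on our function classes, but it fails.

**Proposition 5.1.** Let $H\ge2m+4$ and $\Gamma=\mathrm{Sym}(5)$. There is an instance satisfying Assumptions 2.2 and 2.4, with $S=A=2$ and $\log|\mathcal G_h|=O(\sqrt H)$, on which each of the first $2^{\sqrt{H/8}}$ policies of $m$-GOLF has suboptimality $1/2$.

The proof uses Barrington's theorem. On a suitable set of action sequences, a five-valued reversible register can recognize any single sequence. Replaying these sequences then eliminates one hypothesis at a time. Recombining their pieces takes the learner outside this set.

### 5.2 Proof Overview & the Splicing Lemma

A *leg* is a tuple $q=(i,u,j,v)$, where $1\le i<j\le H$ and $u,v$ are latent states. A trajectory *uses* $q$ if $s_i=u$ and $s_j=v$.

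Start the environment in state $u$ at step $i$. Let $R^\nu(q)$ be the probability that $\nu_i$ reaches $v$ at step $j$. For a deterministic policy $\pi$, let $R^\pi(q)$ be the supremum over $w$ of the same probability for $\pi[w]$.

Given numbers $\lambda_i\ge1$, call $q$ *covered* if $R^\pi(q)\le\lambda_iR^\nu(q)$. Define
$$\operatorname{cost}(P)=A^{\#\{\text{kept steps of }P\}}\prod_{\text{nonempty detours }[i,j)\text{ of }P}\lambda_i .$$

**Lemma 5.2 (Splicing).** Fix a deterministic policy $\pi$ and restart policies $\nu_i$. Let $E$ be the event that every leg used by the trajectory is covered. Then for every $h$, every reversible register $x$ over $\Gamma$ and every function $\psi\ge0$,
$$\mathbb E_\pi\big[\psi(s_h,z_h,x_h,a_h)\mathbf 1_E\big]\le\sum_{P\in\mathcal P_h}\operatorname{cost}(P)\ \mathbb E_{\nu_P}\big[\psi(s_h,z_h,x_h,a_h)\big].$$

The event $E$ concerns only pairs of latent states. The conclusion holds for every register, including the incorrect register of the current hypothesis.

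To prove the lemma, we draw a trajectory of $\pi$ and an independent detour for each of its legs. Lemma 3.1 lets us keep replacing parts of the trajectory by longer detours without changing $x_h$. The process ends with only a few pieces, so the resulting trajectory is reasonably likely under some $\nu_P$.

Theorem 4.1 then follows from two cases. If $\pi^t$ rarely uses an uncovered leg, the lemma bounds its Bellman error, and optimism makes it near-optimal. Otherwise, adding $\pi^t$ to the library substantially improves the coverage of some leg. There are fewer than $H^2S^2$ legs, so the second case cannot occur often. The learner never needs to know which leg has improved.

## 6 Conclusion

For a fixed semigroup of memory updates, learning is polynomial exactly when the memory reduces to a finite window and a reversible register. For a group of updates, the Davenport constant determines the degree of the polynomial up to a constant factor.

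Two quantitative questions remain. When $m,D\ge2$, we obtain the optimal factors $A^{mD}$ and $\epsilon^{-2}$ from different variants, and we do not know whether one algorithm attains both. The exact exponents of $H$ and $S$ are also open. Finally, our detours must end in exactly the right latent state, so an extension to low-rank latent dynamics would need a further idea.

## A Proofs for Section 3

**Proof of Lemma 3.1.** Let the edited intervals be $[i_l,j_l)$ for $l\in[D]$, in increasing order. Edit $l$ can affect only the updates at the steps $I_l=[i_l,j_l+m-1)$. By separation these ranges are disjoint. They lie in $[h-1]$ because $j_l\le h-m+1$.

Let $B_l$ and $B_l'$ be the products of the updates on $I_l$ without and with edit $l$. Neither depends on the other edits. Let $W_l$ be the product of all unedited updates before $I_l$, and let $W$ be the product of all $h-1$ unedited updates. Define
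$$g_l=(B_lW_l)^{-1}B_l'W_l\in\Gamma,\qquad\text{so that}\qquad B_l'W_l=B_lW_lg_l .$$
If the register enters $I_l$ with value $W_ly$, it leaves with value $B_lW_ly$ without the edit and $B_lW_lg_ly$ with it. By induction, applying the edits $l_1<\dots<l_r$ gives
$$x_h=Wg_{l_r}\cdots g_{l_1}x_1 .$$
By Definition 2.3, some nonempty choice gives $x_h=Wx_1$. ∎

Both lower bounds use the following standard reduction to bandits, as in Krishnamurthy et al. (2016).

**Lemma A.1.** Let $\epsilon\le1/16$, and consider $N\ge2$ POMDPs indexed by secrets $\theta$. Suppose that:

- the observations before step $H$ are a function of the actions that does not depend on $\theta$;
- each action sequence $a_{1:H-1}$ *opens* at most one secret, and each secret is opened by some sequence;
- the only reward is $o_H\in\{0,1\}$, which has mean $\frac12+4\epsilon\,\mathbf 1\{a_{1:H-1}\text{ opens }\theta\}$.

Then a learner that is $\epsilon$-optimal with probability $3/4$ for every $\theta$ needs $n\ge N/(512\epsilon^2)$ episodes.

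*Proof.* Let $F_\theta$ be the event that the output policy opens $\theta$ with probability at least $3/4$. These events are disjoint, and success under $\theta$ implies $F_\theta$.

Let $\Pr_0$ refer to the model in which $o_H$ is always a fair coin, and let $n_\theta$ count the episodes that open $\theta$. The chain rule gives $\mathrm{KL}(\Pr_0\|\Pr_\theta)\le64\epsilon^2\,\mathbb E_0n_\theta$. Since $\sum_\theta n_\theta\le n$, the inequalities of Pinsker and Jensen give
$$\frac34\le\frac1N\sum_\theta\Pr\nolimits_\theta(F_\theta)\le\frac1N+\sqrt{\frac{32\epsilon^2n}{N}} .$$
Now use $N\ge2$. ∎

**Proof of Proposition 3.2.** By the minimality of $D$, there are $x_1$ and $g_1,\dots,g_{D-1}$ such that no nonempty ordered subproduct fixes $x_1$. Put
$$d=\lfloor\log(S/6)\rfloor,\qquad L=\lfloor H/D\rfloor,\qquad W=L-d-m .$$
Then $2^d\ge S/12$ and $W\ge H/(2D)$.

*Visible dynamics.* The episode begins with $D-1$ stages of length $L$. The agent observes a position, which is `wait`, `done`, or a node of a complete binary tree of depth $d$. Each stage starts at `wait`. There, the first action moves to the root and the other actions do nothing. At an internal node, the first action moves left and the others move right. A leaf leads to `done` for the rest of the stage. After the stages, the position is `done`.

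*Secrets.* For each stage $i$, a secret specifies a leaf, a step $t_i$, and a password of $m$ actions to be played on $[t_i,t_i+m)$. Counted from the start of the stage, $t_i$ ranges over the $W$ values $d+2,\dots,L-m+1$. The secret also specifies a final password for $[H-m,H)$, which lies after all the stages. The number of secrets is
$$N=(W2^dA^m)^{D-1}A^m\ge A^{mD}\Big(\frac{HS}{24D}\Big)^{D-1}.$$

A *violation* is a wrong password action, or a position other than the specified leaf at a step $t_i$. A sequence opens the secret if it causes no violation. Every secret can be opened. The agent is at a leaf at most once per stage, so no sequence opens two secrets.

*Latent states.* For $h<H$, the state is the position together with a flag recording whether a violation occurred before step $h$. This gives $2(2^{d+1}+1)\le S$ states. The state at step $H$ is the observed reward bit of Lemma A.1.

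*Decodability.* At step $t_i+m-1$, the window shows whether stage $i$ had a violation. The register applies $g_i$ if it did, and the identity otherwise. All other updates are the identity. By the choice of the $g_i$, we have $x_h=x_1$ exactly when none of the stages recorded so far had a violation. Any password still in progress lies inside $z_h$, together with its starting position. Hence $(z_h,x_h)$ determines the flag.

Lemma A.1 completes the proof. ∎

## B Proofs of Lemma 5.2, Theorem 4.1 and Corollary 4.2

### B.1 The splicing lemma

Draw a trajectory $\omega$ of $\pi$, including its latent states. Independently, for every leg $q=(i,u,j,v)$ with $R^\nu(q)>0$, draw a path
$$\gamma_q=(s_i,o_i,a_i,\dots,o_{j-1},a_{j-1},s_j)$$
from $\nu_i$ started at $u$ and conditioned on $s_j=v$.

Almost surely, every leg used by $\omega$ has $R^\pi(q)>0$. On $E$, these legs therefore have $R^\nu(q)>0$, and their paths $\gamma_q$ exist.

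On $E$, define $\omega^P$ for each pattern $P$ as follows. Truncate $\omega$ after $a_h$. On each nonempty detour $[i,j)$, replace it by $\gamma_{(i,s_i,j,s_j)}$, where $s_i$ and $s_j$ are the states of $\omega$. The endpoints match, so $\omega^P$ is a trajectory. It has the same $(s_h,z_h,a_h)$ as $\omega$. Call $P$ *faithful* if it also has the same $x_h$.

**Step 1: Some pattern in $\mathcal P_h$ is faithful.** The pattern with an empty first piece and all blocks kept is faithful. Among all faithful patterns, choose one that minimizes the number of pieces plus the number of kept pieces.

Suppose it has at least $p+1=(\kappa+2)(D-1)+2$ pieces. For $l=0,\dots,D-1$, consider merging pieces $l(\kappa+2)+1$ and $l(\kappa+2)+2$ into one detour. These are $D$ edits of $\omega^P$. Between consecutive edits lie $\kappa$ pieces. None of these contains the first block, so together they span at least $\kappa b\ge m-1$ steps. By Lemma 3.1, some nonempty set of the merges preserves $x_h$. This contradicts minimality.

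Suppose instead that it has more than $(\kappa+1)(D-1)$ kept pieces. Number the kept pieces in order. For $l=0,\dots,D-1$, consider turning kept piece $l(\kappa+1)+1$ into a detour. Between consecutive edits lie at least $\kappa$ full blocks, so Lemma 3.1 again contradicts minimality.

The chosen pattern therefore belongs to $\mathcal P_h$. Since $\psi\ge0$,
$$\psi(\omega)\mathbf 1_E\le\sum_{P\in\mathcal P_h}\psi(\omega^P)\mathbf 1_E.\tag{1}$$

**Step 2: Change of measure.** Fix a pattern $P$ and a trajectory $y=(s,o,a)_{1:h}$. For each nonempty detour $[i,j)$, let $q$ be the leg that $y$ uses there. Let $\nu(y_q)$ be the probability that $\nu_i$, started at $s_i$, produces this part of $y$. Put
$$U(y)=\mu(s_1)\prod_{\text{kept steps }l}\mathbb O_l(o_l\mid s_l)\,\mathbb P_l(s_{l+1}\mid s_l,a_l),$$
omitting the transition factor for $l=h$. The restarts are independent and ignore the past, so
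$$\Pr\nolimits_{\nu_P}(y)=A^{-\#\{\text{kept steps}\}}\ U(y)\prod_q\nu(y_q).\tag{2}$$

The event $\{\omega^P=y\}\cap E$ is null unless all these legs $q$ are covered and have $R^\nu(q)>0$. In that case it requires two independent events.

The first is that $\omega$ agrees with $y$ at the kept steps and at the endpoints of the detours. Given everything up to $s_i$, the probability that $\omega$ completes the leg $q$ is at most $R^\pi(q)$. Conditioning in time order bounds the probability of this event by $U(y)\prod_qR^\pi(q)$.

The second is that each $\gamma_q$ equals the corresponding part of $y$. This has probability $\prod_q\nu(y_q)/R^\nu(q)$.

Together with (2), these give
$$\Pr(\omega^P=y,\ E)\le U(y)\prod_q\frac{R^\pi(q)}{R^\nu(q)}\,\nu(y_q)\le\operatorname{cost}(P)\,\Pr\nolimits_{\nu_P}(y).$$
Multiply by $\psi(y)$, sum over $y$ and $P$, and apply (1). ∎

### B.2 Concentration

Within an epoch, let $\mathbb E_h$ denote expectation under the sampling distribution of $\mathcal D_h$.

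**Lemma B.1.** There is an absolute constant $c$ such that the following holds. Let $\alpha\le\epsilon^2$, $\rho=\alpha/c$ and $n\ge c\log(KH\mathcal N(\rho)/\delta)/\alpha$. With probability at least $1-\delta/2$, in every epoch:

1. $f^\star\in\mathcal B^t$;
2. $\mathbb E_h[(f_h-\mathcal T_hf_{h+1})^2]\le4\alpha$ for all $f\in\mathcal B^t$ and $h<H$;
3. for all $f\in\mathcal F$, the average in step 3 of the algorithm is within $\epsilon/8$ of its mean.

*Proof.* Given the earlier epochs, the samples in $\mathcal D_h$ are i.i.d. Fix $g\in\mathcal G_h$ and $f\in\mathcal F$, and let $Y=r_{h+1}+\max_af_{h+1}(\tau_{h+1},a)$. The variable
$$Z=(g-Y)^2-(\mathcal T_hf_{h+1}-Y)^2$$
has mean $\Delta=\mathbb E_h[(g-\mathcal T_hf_{h+1})^2]$, and satisfies $|Z|\le4$ and $\mathbb EZ^2\le16\Delta$. By Bernstein's inequality, its sample mean is at least $\Delta/2-O(\log(1/\delta')/n)$ with probability $1-\delta'$.

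Moving $g$ and $f_{h+1}$ by $O(\rho)$ in the supremum norm changes $Z$ and $\Delta$ by $O(\rho)$. A union bound over covers, steps and epochs therefore gives
$$L_h(g,f)-L_h(\mathcal T_hf_{h+1},f)\ge\Delta/2-\alpha\qquad\text{for all }g\text{ and }f .$$
Taking $f=f^\star$ proves item 1. For $f\in\mathcal B^t$ and $g=f_h$, completeness makes the left side at most $\alpha$, which proves item 2. Item 3 follows from Hoeffding's inequality on a cover. ∎

### B.3 Proof of Theorem 4.1

**Parameters.** Set
$$\eta=\frac{\epsilon}{8H^3S^2},\qquad K=H^2S^2\lceil\log(1/\eta)\rceil .$$
In variant (a), let $\lambda_1=2K$, and let $\lambda_i=2KkA^{m-1}$ for $i>1$. In variant (b), let $\lambda_i=K/\eta$ for all $i$. Put
$$C=\max_h\Big(|\mathcal P_h|\max_{P\in\mathcal P_h}\operatorname{cost}(P)\Big),\qquad\alpha=\frac{\epsilon^2}{256H^2C}.$$
Take $\rho$ and the least $n$ allowed by Lemma B.1. We work on the event of that lemma.

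**Step 1: Finding a well-covered epoch.** We claim that in some epoch $t$, every leg that $\pi^t$ uses with probability greater than $\eta$ is covered. Coverage here refers to $\pi^t$ and to the restarts built from $\pi^0,\dots,\pi^{t-1}$. This library has at most $K$ members.

*Variant (a).* Let $M_t(q)=\max_{t'<t}R^{\pi^{t'}}(q)$. Fix $i>1$, a library policy $\pi$, a past $w$, and a path that $\pi[w]$ can produce. The restart plays the actions of this path if it draws $\pi$, guesses the first $m-1$ actions, and guesses the register value at step $i+m-1$. Indeed, from that step onward the window no longer meets $w$. Summing over paths gives
$$R^\nu(q)\ge\frac{M_t(q)}{KkA^{m-1}} .$$
For $i=1$ no guess is needed, and $R^\nu(q)\ge M_t(q)/K$. In both cases, $q$ is covered whenever $R^{\pi^t}(q)\le2M_t(q)$.

The probability that $\pi^t$ uses $q$ is at most $R^{\pi^t}(q)$. So if the claim fails in epoch $t$, some leg satisfies $M_{t+1}(q)>\max\{\eta,2M_t(q)\}$. This happens at most $\lceil\log(1/\eta)\rceil$ times for each leg. There are fewer than $H^2S^2$ legs, so the claim cannot fail in all $K$ epochs.

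*Variant (b).* For a library policy $\pi$ and a leg $q=(i,u,j,v)$,
$$\Pr\nolimits_\pi(s_i=u,\,s_j=v)=\sum_w\Pr\nolimits_\pi(w,\,s_i=u)\,\Pr\nolimits_{\pi[w]}(s_j=v\mid s_i=u)\le KR^\nu(q),$$
because $\Pr_\pi(w,s_i=u)\le\Pr_\pi(w)$. If the left side exceeds $\eta$, then $\lambda_iR^\nu(q)>1$, so $q$ is covered. Each leg can thus make the claim fail at most once, which proves the claim.

In the epoch given by the claim, a union bound over the uncovered legs yields
$$\Pr\nolimits_{\pi^t}(E^c)\le H^2S^2\eta=\frac{\epsilon}{8H}.\tag{3}$$

**Step 2: Transferring the Bellman error.** In that epoch, write $f=f^t$, $\pi=\pi^t$ and $e_h=f_h-\mathcal T_hf_{h+1}$. By Assumption 2.2, the history determines $s_h$. So on reachable trajectories,
$$(\mathcal T_hf_{h+1})(\tau_h,a_h)=\sum_{s',o'}\mathbb P_h(s'\mid s_h,a_h)\,\mathbb O_{h+1}(o'\mid s')\Big[r_{h+1}(o')+\max_af_{h+1}\big(z',\sigma^f_h(z_h,a_h)x^f_h,a\big)\Big],$$
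where the next window $z'$ is determined by $(z_h,a_h,o')$. Hence $e_h$ is a function of $(s_h,z_h,x_h^f,a_h)$.

Apply Lemma 5.2 with the register of $f$ and $\psi=e_h^2$. Together with Lemma B.1, it gives
$$\mathbb E_\pi[e_h^2\mathbf 1_E]\le C\,\mathbb E_h[e_h^2]\le4C\alpha=\Big(\frac{\epsilon}{8H}\Big)^2.$$
Since $e_h\le1$, the Cauchy–Schwarz inequality and (3) give $\mathbb E_\pi[e_h]\le\epsilon/(4H)$.

**Step 3: Optimism.** Items 1 and 3 of Lemma B.1 imply
$$\mathbb E\max_aQ_1^\star(o_1,a)\le\mathbb E\max_af_1(o_1,a)+\epsilon/4 .$$
Because $\pi$ is greedy for $f$, the Bellman errors telescope:
$$V^\star-V^\pi\le\frac\epsilon4+\mathbb E\max_af_1(o_1,a)-\mathbb E_\pi\sum_{h=2}^Hr_h=\frac\epsilon4+\sum_{h=1}^{H-1}\mathbb E_\pi[e_h]\le\frac\epsilon2 .$$
The final evaluation takes $O(K\log(K/\delta)/\epsilon^2)$ episodes. With probability at least $1-\delta/2$, it loses at most a further $\epsilon/2$.

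**Step 4: Counting episodes.** Each sample takes at most $p+1$ episodes, including borrowed ones. The total is therefore
$$O\big(pKH^3C\log(KH\mathcal N(\rho)/\delta)/\epsilon^2\big).$$
A pattern is determined by the starting steps and labels of its pieces after the first, so $|\mathcal P_h|\le(2H)^{p-1}$.

In variant (a), $\kappa\le1$, so $p\le3D-2$. The first piece and the final window together cost at most $2KA^m$. Each other piece costs at most $2KkA^m$. Thus
$$C\le2KA^m\,(4HKkA^m)^{3D-3}.$$
If $m=1$, then $\kappa=0$ and there are at most $D$ kept steps. In that case $C\le A^D(4HKk)^{2D-1}$.

In variant (b), $\kappa=m-1$. There are at most $m(D-1)+m=mD$ kept steps, so
$$C\le A^{mD}\,(2HK/\eta)^{(m+1)(D-1)+1}.$$
Substituting $K$ and $\eta$ gives the stated bounds. ∎

### B.4 Proof of Corollary 4.2

Whether a register and decoder satisfy Assumption 2.2 depends only on which entries of $\mu$, $\mathbb P$ and $\mathbb O$ are nonzero. For each choice of supports that admits such a pair, fix one. The resulting set $\Phi$ contains a valid pair for the true model, and $\log|\Phi|=O(HS(SA+|\mathcal O|))$.

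Let $\mathcal F$ consist of the functions $f_h=\bar Q_h(\phi_h(z_h,x_h),a)$, for pairs in $\Phi$ and tables $\bar Q_h\in[0,1]^{S\times A}$ with $\bar Q_H=0$. This class is realizable. Indeed, the history determines the state, so $Q^\star$ equals the optimal value function of the latent MDP.

Let $\mathcal G_h$ contain each $f_h$ and all functions
$$(\tau_h,a)\mapsto\sum_o\bar P\big(o\mid\phi'_h(z_h,x'_h),a\big)\Big[\bar r(o)+\max_{a'}f_{h+1}\big((\tau_h,a,o),a'\big)\Big].$$
Here $(x',\phi')\in\Phi$, $f\in\mathcal F$, $\bar r\in[0,1]^{\mathcal O}$, and $\bar P$ is a stochastic kernel. This class is complete. Discretizing the tables gives
$$\log\mathcal N(\rho)=O\big(HS(SA+|\mathcal O|)+SA|\mathcal O|\log(2|\mathcal O|/\rho)\big).$$
Now apply Theorem 4.1(a). ∎

## C Proof of Theorem 4.3

We use the fact that every element of a finite semigroup has an idempotent power.

**Part 1.** Every element of $\Gamma$ has rank at least that of its idempotent power, which is $r$.

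Let $\ell=|\Gamma|+1$. We first show that every product of at least $\ell$ elements has rank exactly $r$. Among the partial products $w_i=g_i\cdots g_1$ with $i\le\ell$, two coincide, say $w_i=w_j$ with $i<j$. Then $uw_i=w_i$ for $u=g_j\cdots g_{i+1}$. Hence $ew_i=w_i$ for the idempotent power $e$ of $u$. So $w_i$ has rank at most $r$, and so does the whole product.

Now let $g_h=\sigma_h(z_h,a_h)$ be the updates of the given register. For $h>\ell$, let $Y_h$ be the image of $g_{h-1}\cdots g_{h-\ell}$. This set has $r$ elements, contains $x_h$, and is determined by the window of length $m+\ell$.

The set $g_h(Y_h)$ is contained in $Y_{h+1}$. It has $r$ elements, since it is the image of a product of $\ell+1$ updates. Therefore $g_h$ maps $Y_h$ bijectively onto $Y_{h+1}$.

Order $\mathcal X$, and for $h>\ell$ let $x_h'\in[r]$ be the position of $x_h$ within $Y_h$. Then $x'_{h+1}$ is obtained from $x_h'$ by a permutation that depends only on the longer window and $a_h$. Moreover, that window and $x'_h$ determine $x_h$, and hence $s_h$.

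For $h\le\ell$, the longer window contains the whole history, so it determines $s_h$ by itself. Keep $x'_h=1$ during these steps. At step $\ell$, apply a permutation that sends $1$ to the position of $x_{\ell+1}$ in $Y_{\ell+1}$.

This proves $(m+\ell,\mathrm{Sym}(r))$-decodability. Corollary 4.2 applies with $D\le k=r$.

**Part 2.** Let $u\in\Gamma$ have minimum rank, and let $e$ be an idempotent of larger rank. Let $e'$ be the idempotent power of $eue$. Then $ee'=e'e=e'$. Also $e'\ne e$, since $e'$ has minimum rank. Choose $x_1$ with $ex_1\ne e'x_1$.

For each password $\theta$ of $H-1$ actions, consider the usual combination lock. Before step $H$, its observation is constant and its state records whether all actions so far were correct. Its state at step $H$ is the observed reward bit of Lemma A.1.

Let the register apply $e$ when $a_h=\theta_h$, and $e'$ otherwise. For $h\ge2$, we have $x_h=ex_1$ if all earlier actions were correct, and $x_h=e'x_1$ otherwise. The lock is therefore $(m,\Gamma)$-decodable, and Lemma A.1 applies with $N=A^{H-1}$. ∎

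## D Proof of Proposition 5.1

We use the following case of the theorem of Barrington (1989). If $n$ is a power of two, there are indices $i_1,\dots,i_L\in[n]$ with $L\le n^2$, and permutations $\beta_l(0),\beta_l(1)\in\mathrm{Sym}(5)$, with this property: for $y\in\{0,1\}^n$, the product $\beta_L(y_{i_L})\cdots\beta_1(y_{i_1})$ is a $5$-cycle if $y$ is all ones, and the identity otherwise.

Take the largest power of two $n$ with $n^2\le H-m-2$. Then $n\ge\sqrt{H/8}$.

*The environment.* The actions are $0$ and $1$. The first action is stored in the state and displayed from then on. The only reward arrives at step $H$. It equals $1/2$ if $a_1=0$, and $0$ if $a_1=1$.

*The function classes.* For $\theta\in\{0,1\}^n$, define a register that applies $\beta_l(\mathbf 1\{a_{l+1}=\theta_{i_l}\})$ at step $l+1$ for $l\in[L]$, and the identity at other steps. Let $w(\theta)$ be the action sequence with $a_1=1$, with $a_{l+1}=\theta_{i_l}$ for $l\in[L]$, and with zeros afterwards. Along $w(\theta')$, the register of $\theta$ ends with $x_{H-1}\ne x_1$ exactly when $\theta'=\theta$.

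Let $Q^\theta$ be the optimal value function when the reward on the branch $a_1=1$ is replaced by $\mathbf 1\{x_{H-1}\ne x_1\}$. On that branch, define
$$f_h^\theta=Q_h^\theta\cdot\big(1-2^{-n}\,\mathbf 1\{a_h\ne w_h(\theta)\}\big).$$
On the other branch, let $f^\theta=Q^\star$. Then $f^\theta$ predicts the initial value $1$. Its greedy policy follows $w(\theta)$ and has true value $0$.

Let $\mathcal F$ consist of $Q^\star$ and all the $f^\theta$. Let $\mathcal G_h$ contain these functions and their true backups. Both assumptions hold, and $|\mathcal G_h|\le2(2^n+1)$.

*The run of $m$-GOLF.* The environment is deterministic. At every step $h\le H-2$, the Bellman residual of $f^\theta$ is at most $2^{-n}$ in absolute value. At step $H-1$, it vanishes unless $a_1=1$ and $x_{H-1}\ne x_1$.

The data for step $H-1$ follow the greedy policy through step $H-1-m\ge L+1$. So $f^\theta$ has zero residual on these data in any epoch that selects $f^{\theta'}$ with $\theta'\ne\theta$.

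Suppose that fewer than $2^n$ epochs have passed and that each has selected some $f^{\theta'}$. Then some $f^\theta$ has not yet been selected. Its cumulative squared loss at each step is at most $2^n4^{-n}\le\beta$, so it remains in the confidence set. It predicts a larger value than $Q^\star$, so the next epoch again selects one of the functions $f^{\theta'}$. By induction, each of the first $2^n$ policies has value $0$, whereas $V^\star=1/2$. ∎
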